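\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}
\title{A Simple Proof that DMI-Mechanism Is Dominantly Truthful\\ under Consistent Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that two or more participants answer a batch of questions, each with $C\geq 2$ choices, and that nobody can check the answers. Kong (SODA 2020) proved that her Determinant based Mutual Information Mechanism (DMI-Mechanism) is dominantly truthful, informed-truthful and individually rational with any number of questions $\geq 2C$. Her model assumes that the questions are i.i.d.\ and that each participant applies one reporting rule independently to all of them. Her proof develops an information measure and then expands the payment into indicator variables to show that it estimates the square of that measure without bias.

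This paper proves the full theorem, in the same model, from one observation: \emph{if one participant's answers are fixed and the other's are perturbed independently, then the rows of the answer matrices are independent}. Noise with transition matrix $\bS$ therefore multiplies the expected payment by $(\det\bS)^2$. Frongillo (2026) obtained an equivalent identity through the Cauchy--Binet and Leibniz formulas. Here it takes a few lines, and every incentive guarantee follows from it. The proof uses no information measure, no unbiased estimator, no expansion of a determinant and no induction.
\end{abstract}

\section{Introduction}

A platform that collects opinions (e.g.\ Was this lecture clear? Y/N) has no answer key against which to grade them. Peer prediction pays each participant by comparing her answers with those of the others. In the multi-task setting, where everyone answers a batch of similar questions, a good mechanism is

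\begin{itemize}
\item \emph{dominantly truthful}: honesty is a best response to any strategies of the others, and against an honest and informative peer only a relabeling of the choices does equally well;
\item \emph{informed-truthful}: no strategy profile pays anyone more than all-round honesty, and uninformative profiles pay less when everyone has an informative peer;
\item \emph{detail-free} and \emph{minimal}: it needs neither the prior nor any report beyond the answers.
\end{itemize}

Kong~\cite{Kong20} showed that DMI-Mechanism has all of these properties with just $2C$ tasks, where $C$ is the number of choices, provided that tasks are i.i.d.\ and strategies are consistent across tasks. The mechanism splits the tasks into two blocks, tabulates two participants' answers against each other in each block, and pays the product of the two determinants.

One would like to analyze this payment by moving the expectation inside the determinants. Kong points out the obstacle, which is that the entries of a table are dependent, and she overcomes it by a term-by-term calculation. The obstacle disappears, however, once we hold one participant's answers fixed. Each task is then tied to one row of one table, so independent noise on the other participant's answers gives independent rows. A determinant is linear in each row, so this is all the independence we need.

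\paragraph{Main contribution} This paper gives a short, self-contained proof of the main theorem of~\cite{Kong20}, restated as Theorem~\ref{thm:main}. It covers every $C\geq2$, every number $n\geq 2$ of participants, every prior and every split into two blocks of size $\geq C$. It includes the strict inequalities and the range of the normalized expected payment. The theorem and the mechanism are Kong's; only the argument is offered as new.

\paragraph{Main technical contribution} Row independence shows at once that garbling one participant's answers by a transition matrix $\bS$ multiplies the expected payment by $(\det\bS)^2$ (Lemma~\ref{lem:garble}). This one identity replaces all three ingredients of the original proof.
\begin{itemize}
\item Applied to the strategies, it replaces the theory of the information measure \cite[Lemma~4.2]{Kong20}.
\item Applied to the answers $1,\dots,C,1,\dots,C$, it shows that $(\det\bS)^2<1$ unless $\bS$ is a permutation matrix. This replaces the induction over minors in \cite[Fact~A.1]{Kong20}.
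\item Applied to the prior, it reduces the analysis to two participants who always agree, and whose tables are therefore diagonal. This replaces the unbiasedness calculation \cite[Claim~5.2]{Kong20}. The value of the truthful payment never has to be computed.
\end{itemize}

\subsection{Roadmap}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:model} recalls the model. The proof consists of Section~\ref{sec:garble}, which establishes the identity, and Section~\ref{sec:mech}, which deduces the theorem. Section~\ref{sec:con} discusses its scope.

\section{Related work}\label{sec:related}

Peer prediction originates with Miller, Resnick and Zeckhauser~\cite{MRZ05}, and its multi-task form with Dasgupta and Ghosh~\cite{DG13}. Informed truthfulness is due to Shnayder et al.~\cite{SAFP16}. We group the earlier analyses of DMI-Mechanism by method; Table~\ref{table:compare} lists the two closest.

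\paragraph{Information measures} Kong and Schoenebeck~\cite{KS19} proposed paying an unbiased estimate of a quantity that garbling cannot increase. The original proof~\cite{Kong20} follows this plan with the squared determinant of the joint distribution of two reports. The ``relative invariance'' proved there is the counterpart, for distributions, of our Lemma~\ref{lem:garble}. Later work constructs other polynomial measures~\cite{Kong22,Kong24} and determines how many samples such measures need~\cite{ABC26,Kong26}. Every polynomial has \emph{some} unbiased estimator \cite[Lemma~1.6]{Kong22}, but to treat DMI-Mechanism in this way one must still verify that its particular payment is one. From this line of work we borrow the view of a prior as perfect agreement followed by a garbling. The factorization appears in the proof of \cite[Lemma~4.2]{Kong20}, and Aznag et al.~\cite[Proposition~3]{ABC26} state the interpretation explicitly.

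\paragraph{Conditioning on signals} The closest work is that of Frongillo~\cite{Fro26}. He conditions on an agent's signals to show that, against consistent peers, honesty is a best response even among strategies that look at all tasks jointly. His Lemma~16 writes the conditional mean of one determinant as the determinant of a transition matrix times a signed sum over $C$-subsets of tasks. By the Cauchy--Binet formula, that sum is itself the determinant of an answer matrix. Thus Lemma~\ref{lem:garble} is his identity in another form, multiplied over the two blocks, and we do not claim the identity as new. The count of subsets in Section~\ref{sec:mech} is also his quantity $N_\ell$. What we add is the proof by independent rows and the derivation of Kong's entire theorem from the identity. Frongillo allows more deviations than we do, but he does not re-prove the strict inequalities, informed truthfulness or the payment range.

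\begin{table}[htb]
\centering\small
\begin{tabular}{lp{5.6cm}p{5.4cm}}
\toprule
 & Expected determinant & Why lying does not help\\
\midrule
Kong~\cite{Kong20} & Leibniz formula, then a sum over ordered tuples of tasks & Monotonicity of DMI, by Perron--Frobenius or induction over minors\\
\midrule
Frongillo~\cite{Fro26} & Cauchy--Binet and Leibniz formulas, then a sign computation & Termwise bound on a signed sum (weak inequality)\\
\midrule
This paper & The rows are independent & A special case of the same identity\\
\bottomrule
\end{tabular}
\caption{A Comparison of Analyses of DMI-Mechanism}\label{table:compare}
\end{table}

\paragraph{Classical facts} It is folklore that the determinant commutes with expectation when the rows are independent. Corollary~\ref{cor:discount} is also classical, and follows for instance from Hadamard's inequality. Our derivation of it, through collisions of independent draws, is in the spirit of Karlin and McGregor~\cite{KM59}. None of the results mentioned in this section is assumed below.

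\section{The Multi-task Peer Prediction Setting}\label{sec:model}

The model and the definitions are those of~\cite{Kong20}.

\paragraph{Basic Notations} Fix $C\geq 2$ and write $[C]=\{1,\dots,C\}$. Let $e_1,\dots,e_C$ be the standard \emph{row} vectors. A \emph{transition matrix} is a $C\times C$ matrix whose rows are probability distributions. Given $T$ tasks, a \emph{sheet} is a list of answers $y=(y^1,\dots,y^T)\in[C]^T$. For a transition matrix $\bS$, the \emph{$\bS$-garbling} of $y$ is the random sheet whose entries are independent, with entry $t$ drawn from row $y^t$ of $\bS$.

\paragraph{Signals and reports} Each of $n\geq 2$ agents privately sees a sheet of signals $x_i$ and hands in a sheet of reports $\hat x_i$. A mechanism turns the $n$ report sheets into $n$ payments.

\begin{assumption}[A priori similar tasks]\label{as:iid}
The vectors $(x_1^t,\dots,x_n^t)$, $t=1,\dots,T$, are i.i.d.\ draws from a prior on $[C]^n$.
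\end{assumption}

\begin{assumption}[Consistent strategy]\label{as:cons}
A strategy of agent $i$ is a transition matrix $\bS_i$. Given all the signals, the report sheets are independent, and $\hat x_i$ is the $\bS_i$-garbling of $x_i$.
\end{assumption}

The \emph{truthful} strategy is the identity matrix, and a \emph{permutation strategy} is a permutation matrix. A strategy profile is \emph{uninformative} if it makes the $n$ reports on a task independent. Let $\bU_{ij}(c,c')=\Pr[x_i^t=c,\ x_j^t=c']$. Agent $j\neq i$ is an \emph{informative peer} of agent $i$ if $\det\bU_{ij}\neq0$. Agents need not agree on the prior: every statement about agent $i$'s payment may be read under her own.

\begin{definition}[Individual rationality]
A truthful agent has a strictly positive expected payment whenever some informative peer of hers takes part and is truthful.
\end{definition}

\begin{definition}[Informed truthfulness]
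The all-truthful profile is an equilibrium, and no profile gives any agent a larger expected payment.\footnote{This comparison is weak, as it is in the proof in~\cite{Kong20}: profiles of permutation strategies tie with the truthful one.} If every agent has an informative peer, then every uninformative profile gives every agent strictly less.
\end{definition}

\begin{definition}[Dominant truthfulness]
Against any strategies of the others, an agent's expected payment is maximized by the truthful strategy. If some informative peer of hers is truthful, then every non-permutation strategy gives her strictly less.
\end{definition}

\section{The Garbling Identity}\label{sec:garble}

\begin{definition}[Pair score]
Fix a partition of the tasks into blocks $T_1,T_2$. For sheets $x,y$ and $\ell\in\{1,2\}$, the \emph{answer matrix} $\bM_\ell(x,y)$ has as its $(c,c')$ entry the number of $t\in T_\ell$ with $(x^t,y^t)=(c,c')$. The \emph{pair score} is
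\[ P(x,y):=\det\bM_1(x,y)\,\det\bM_2(x,y). \]
\end{definition}

Exchanging the two sheets transposes both matrices, so $P$ is symmetric and the next lemma applies to either argument. We write $d(\bS):=(\det\bS)^2$.

\begin{lemma}[Garbling identity]\label{lem:garble}
If $x,y$ are fixed sheets and $z$ is the $\bS$-garbling of $y$, then
\[ \E\,P(x,z)=d(\bS)\,P(x,y). \]
\end{lemma}

\begin{proof}
Row $c$ of $\bM_\ell(x,z)$ is the sum of $e_{z^t}$ over the tasks $t\in T_\ell$ with $x^t=c$. The $2C$ rows of the two matrices thus involve disjoint sets of tasks, and are independent. The score is linear in each row, so averaging over one row at a time replaces every row by its mean. Since $\E\,e_{z^t}=e_{y^t}\bS$, the mean of $\bM_\ell(x,z)$ is $\bM_\ell(x,y)\bS$. Hence
\[ \E\,P(x,z)=\det\bigl(\bM_1(x,y)\bS\bigr)\det\bigl(\bM_2(x,y)\bS\bigr)=d(\bS)\,P(x,y).\qedhere \]
\end{proof}

\begin{corollary}\label{cor:discount}
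Every transition matrix $\bS$ has $d(\bS)\leq1$, and $d(\bS)<1$ unless $\bS$ is a permutation matrix.
\end{corollary}

\begin{proof}
Use the lemma with two blocks of size $C$, and let $x=y$ read $1,\dots,C$ on each, so that $P(x,y)=1$. The matrix $\bM_\ell(x,z)$ has two equal rows if $z$ repeats an answer within $T_\ell$, and is a permutation matrix otherwise. Hence
\[ d(\bS)=\E\,P(x,z)\leq\Pr[\text{neither block of $z$ contains a repeat}]\leq1. \]
If this probability is $1$, then the rows of $\bS$ have pairwise disjoint supports. Any $C$ disjoint nonempty subsets of $[C]$ are singletons, so $\bS$ is then a permutation matrix.
\end{proof}

\section{DMI-Mechanism}\label{sec:mech}

\paragraph{DMI-Mechanism \cite{Kong20}} Fix any partition of the $T\geq 2C$ tasks into blocks with $|T_1|,|T_2|\geq C$, and put $B:=\binom{|T_1|}{C}\binom{|T_2|}{C}$.
\begin{description}
\item[Report] Every agent $i$ hands in a sheet $\hat x_i$.
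\item[Payment] She receives $p_i$, or $q_i$ in the normalized mechanism, where
\[ p_i:=\sum_{j\neq i}P(\hat x_i,\hat x_j),\qquad q_i:=\frac{p_i}{(n-1)\,(C!)^2\,B}. \]
\end{description}

\begin{theorem}[Main Theorem, Kong {\cite[Theorem~5.1]{Kong20}}]\label{thm:main}
Let $C\geq2$, $n\geq2$ and $T\geq2C$. Under Assumptions~\ref{as:iid} and~\ref{as:cons}, DMI-Mechanism is detail-free, minimal, individually rational, informed-truthful and dominantly truthful. Moreover, $0\leq\E\,q_i\leq(1/C)^C$ for every agent $i$ and every strategy profile.
\end{theorem}

The idea is that two agents' reports come from two copies of a single sheet by three garblings. Nature performs one, and each agent performs one more. We remove them in turn.

\begin{proof}
The payments are computed from the reported answers alone, so the mechanism is detail-free and minimal.

Fix an agent $i$, and let $u$ be the distribution of her signal on a task. For $j\neq i$, let row $c$ of $\bK_j$ be the distribution of $x_j^t$ given $x_i^t=c$, or any distribution if $u(c)=0$. Then $\bU_{ij}=\mathrm{diag}(u)\bK_j$. By Assumption~\ref{as:iid}, given $x_i$, the sheet $x_j$ is the $\bK_j$-garbling of $x_i$. Three applications of Lemma~\ref{lem:garble} give
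\begin{align*}
\E\,P(\hat x_i,\hat x_j)
&=d(\bS_i)\;\E\,P(x_i,\hat x_j) \tag{condition on $x_i,\hat x_j$}\\
&=d(\bS_i)\,d(\bS_j)\;\E\,P(x_i,x_j) \tag{condition on $x_i,x_j$}\\
&=d(\bS_i)\,d(\bS_j)\,d(\bK_j)\;\E\,P(x_i,x_i). \tag{condition on $x_i$}
\end{align*}
The number $h:=\E\,P(x_i,x_i)$ does not depend on the strategies, and summing over $j$ yields
\begin{equation}\label{eq:pay}
\E\,p_i=h\cdot d(\bS_i)\sum_{j\neq i}d(\bS_j)\,d(\bK_j).
\end{equation}
The matrix $\bM_\ell(x_i,x_i)$ is diagonal, with the number of occurrences of each choice on the diagonal. Its determinant therefore counts the $C$-subsets of $T_\ell$ on which $x_i$ shows every choice. In particular, $0\leq P(x_i,x_i)\leq B$, and so $0\leq h\leq B$.

\medskip\noindent\emph{Weak inequalities.} By Corollary~\ref{cor:discount}, every value of $d$ in~\eqref{eq:pay} lies in $[0,1]$, and the truthful strategy has $d=1$. So truth-telling maximizes $\E\,p_i$ against any strategies of the others, which also makes the all-truthful profile an equilibrium. For the same reason, that profile maximizes $\E\,p_i$ over all profiles.

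\medskip\noindent\emph{Strict inequalities.} Suppose that $j$ is a truthful informative peer of $i$. As $\mathrm{diag}(u)\bK_j$ is nonsingular, $d(\bK_j)>0$ and every $u(c)>0$. Both blocks have at least $C$ tasks, so with positive probability $x_i$ shows every choice in both, and thus $h>0$. By~\eqref{eq:pay}, $\E\,p_i$ is then $d(\bS_i)$ times a positive number that does not depend on $\bS_i$. This proves individual rationality and, by Corollary~\ref{cor:discount}, completes dominant truthfulness.

In an uninformative profile, given $\hat x_i$, each other sheet $\hat x_j$ is a garbling of $\hat x_i$ by the matrix whose rows all equal the distribution of $\hat x_j^t$. That matrix is singular, so $\E\,p_i=0$ by Lemma~\ref{lem:garble}. Together with individual rationality, this completes informed truthfulness.

\medskip\noindent\emph{Range.} By~\eqref{eq:pay}, $0\leq\E\,p_i\leq(n-1)B$, so $0\leq\E\,q_i\leq1/(C!)^2$. Finally, $(C!)^2=\prod_{k=1}^{C}k(C+1-k)\geq C^C$, because each factor is at least $C$.
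\end{proof}

\begin{remark}
The proof does not need Kong's exact formula for the expected payment, but it is easily recovered. A given $C$-subset of tasks shows every choice with probability $C!\prod_c u(c)$, and the two blocks are independent. So $h=B\,\bigl(C!\prod_c u(c)\bigr)^2$, and~\eqref{eq:pay} becomes
\[ \E\,q_i=\frac1{n-1}\sum_{j\neq i}\det\bigl(\bS_i^{\top}\bU_{ij}\bS_j\bigr)^2. \]
Here $\bS_i^{\top}\bU_{ij}\bS_j$ is the joint distribution of the two reports on a task, so each summand is their squared DMI.
\end{remark}

\section{Conclusion and Discussion}\label{sec:con}

With i.i.d.\ tasks and consistent strategies, the guarantees of DMI-Mechanism have one explanation. Two identical sheets never score below zero, and every layer of noise multiplies the expected score by a factor in $[0,1]$, whether the noise comes from the prior or from a strategy. The condition $|T_1|,|T_2|\geq C$ only makes it possible for identical sheets to score above zero.

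Consistency cannot simply be dropped from the theorem, since dominant and informed truthfulness both fail when peers may treat the tasks jointly \cite[Example~12 and Remark~13]{Fro26}. The second theorem of~\cite{Kong20}, on information evaluation and the concentration of scores, is a separate result and is not treated here. It would be interesting to know whether independent rows also shorten the variance calculation in that theorem.

\end{document}
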